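\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\DeclareMathOperator{\Div}{div}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S_+}
\newcommand{\bu}{\mathbf u}

\title[Dirichlet and Neumann null control times]{Independence of the Dirichlet and Neumann null control times for parabolic equations degenerate at one boundary point in dimension $n\ge2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compare the minimal null control times of $\partial_tz-\Div(A\nabla z)=\chi_\omega g$ under Dirichlet and Neumann boundary conditions, for the same degenerate matrix $A$ and the same region $\omega$. In dimension one the two times agree for every coefficient that is $C^2$ and positive in the interior. In dimension $n\ge2$ they satisfy no relation at all. On any smooth bounded domain, every pair in $[0,\infty]^2$ is realized by a matrix that vanishes at one boundary point and is smooth and positive definite elsewhere. One matrix serves for all nonempty open sets $\omega$ whose closure avoids that point, and it is of class $C^{1,\theta}$ for all $\theta<1$. In particular, the Neumann problem can be null controllable in every time while the Dirichlet problem is null controllable in no time. The proof combines a Carleman estimate with a spectral inequality in a norm that discounts trapped states.
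\end{abstract}

\maketitle

\section{Introduction}

Diffusions that die out at the boundary occur in boundary layer theory, population genetics and finance, and their controllability has been studied extensively (see \cite{CMV}). The boundary condition is usually chosen to suit the degeneracy: Dirichlet if it is weak, Neumann if it is strong. Wu, Hu, Sun and Yang \cite{WHSY} instead fix a general symmetric matrix $A$ and study both problems
\begin{equation}\label{eq}
\begin{cases}
\partial_tz-\Div(A\nabla z)=\chi_\omega g,&\text{in }\Omega\times(0,T),\\
z=0\ \text{ or }\ A\nabla z\cdot\nu=0,&\text{on }\partial\Omega\times(0,T),\\
z(0)=z_0,&\text{in }\Omega.
\end{cases}
\end{equation}
They obtain null controllability for both, in any time, when $\omega$ contains a neighborhood of the degenerate and nonsmooth parts of the boundary. This suggests a question which, to our knowledge, has not been considered: \emph{if $\omega$ stays away from the degeneracy, what does the controllability of one problem say about the other?}

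For such regions a positive minimal time may appear. This is known for the Grushin equation \cite{BCG,BMM}. For $\Div(x_2^\alpha\nabla)$ on a square, null controllability holds in any time if $\alpha\in(0,1)$ \cite{YGZ}, requires a positive time if $\alpha=1$, and fails if $\alpha\in(1,2)$ \cite{Lack}. Mixed boundary conditions and degeneracy at a boundary point are studied in \cite{YGSZ} and \cite{YZ}. In \cite{BCG,BMM,Lack} the obstruction consists of states that are too small on $\omega$ compared with their rate of dissipation. The Dirichlet condition dissipates more, so one might expect the minimal times to satisfy $T_D\le T_N$. Our results are as follows.
\begin{itemize}
\item[(1)] On any smooth bounded domain of dimension $n\ge2$, every pair $(T_D,T_N)\in[0,\infty]^2$ occurs. A single degenerate boundary point suffices, and the pair is the same for all open control regions away from that point.
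\item[(2)] In dimension one, $T_D=T_N$ for every coefficient that is $C^2$ and positive in the interior.
\item[(3)] The matrices in (1) are nonnegative on $\R^n$ and of class $C^{1,\theta}$ for every $\theta<1$. For matrices of this kind, $C^{1,1}$ regularity forces $T_D=T_N=\infty$.
\end{itemize}
A single minimal time can be prescribed for pointwise controls \cite{Dol} and for coupled systems \cite{AK1}. Here the equation is scalar, the control acts on an open set, and two times are prescribed at once. Our matrices are anisotropic and oscillate near the degenerate point. We do not decide controllability at the minimal time itself.

Let us describe the method. We surround the degenerate point by a sequence of hemispherical shells. Each contains a \emph{well} of low conductivity between two \emph{barriers} of high angular conductivity. A state of angular frequency $k>0$ in the well dissipates at a rate of about $k^2b$ and crosses a barrier with amplitude $e^{-kd}$. It therefore imposes a waiting time $d/(kb)$. A state with $k=0$ does not feel the barriers. Thus only the smallest \emph{positive} angular frequency matters. By adjusting the angular conductivity, we can make that frequency much smaller for either boundary condition than for the other. The balance between tunnelling and dissipation comes from \cite{BCG,BMM}, and the use of traps accumulating at a point comes from \cite{CZ}.

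The main difficulty is the upper bound for the minimal time. The usual Lebeau--Robbiano iteration \cite{LR} would spend a fixed time on each of infinitely many wells. We run it instead in a weaker norm, where each trapped state is multiplied by its tunnelling amplitude. In that norm observability holds in any time, and the waiting time is paid only once, to return to $L^2$.

Section 2 states the results and constructs the matrices. Section 3 contains auxiliary results and proves (2) and the last assertion of (3). Section 4 gives the Carleman estimate and proves (1).

\section{Main results}

\subsection{General degenerate matrices}

Let $\Omega\subset\R^n$ be a bounded connected open set with $C^\infty$ boundary. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$, and $\|\cdot\|_G$ for the norm of $L^2(G)$.

\begin{assumption}\label{ass}
The matrix $A$ is symmetric, of class $C^2$ and positive definite in $\Omega$.
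\end{assumption}

Set $q(u,v)=\int_\Omega A\nabla u\cdot\nabla v\,dx$ and $q(u)=q(u,u)$. Following \cite{WHSY}, let
\[
\mathcal H^1=\{u\in L^2(\Omega)\cap H^1_{\rm loc}(\Omega):q(u)<\infty\},
\qquad \mathcal H^1_0=\overline{C_c^\infty(\Omega)}^{\,\mathcal H^1}.
\]
The closed form $q$ on $\mathcal H_0^1$ and on $\mathcal H^1$ defines nonnegative self-adjoint operators $P_D$ and $P_N$. For $X\in\{D,N\}$ and $P=P_X$, problem \eqref{eq} means $z'+Pz=\chi_\omega g$. It is null controllable at time $T$ if every $z_0\in L^2(\Omega)$ can be steered to $z(T)=0$ by some $g\in L^2(\Omega\times(0,T))$. By duality this is equivalent to
\begin{equation}\label{obs}
\|e^{-TP}u\|^2\le C\int_0^T\|e^{-tP}u\|_\omega^2\,dt,\qquad u\in L^2(\Omega).
\end{equation}
Let $T_X(\omega)\in[0,\infty]$ be the infimum of such times.

\begin{theorem}\label{main}
Let $n\ge2$, $x_0\in\partial\Omega$ and $t_D,t_N\in[0,\infty]$. There is a symmetric matrix field $A$ on $\R^n$ such that:
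\begin{itemize}
\item[(i)] $A(x_0)=0$, and $A$ is smooth and positive definite on $\R^n\setminus\{x_0\}$;
\item[(ii)] $A\in C^{1,\theta}(\R^n)$ for all $\theta<1$, and $A=I$ outside a prescribed neighborhood of $x_0$;
\item[(iii)] for every nonempty open $\omega\subset\Omega$ with $x_0\notin\overline\omega$,
\[
T_D(\omega)=t_D,\qquad T_N(\omega)=t_N.
\]
\end{itemize}
\end{theorem}

Neither the dimension nor the H\"older exponent in this statement can be improved.

\begin{theorem}\label{oneD}
If $\Omega=(0,1)$ and Assumption \ref{ass} holds, then $T_D(\omega)=T_N(\omega)$ for every nonempty open $\omega\subset\Omega$.
\end{theorem}

\begin{proposition}\label{C11}
If $A\in C^{1,1}(\R^n)$ satisfies {\rm(i)} and $x_0\notin\overline\omega$, then $T_D(\omega)=T_N(\omega)=\infty$.
\end{proposition}

\subsection{Specific examples}\label{constr}

Let $n\ge2$, and fix numbers $t_j\in[1/j,j]$ for $j\ge1$. After a rigid motion, $x_0=0$ and $\Omega$ is locally $\{x_n>\psi(x')\}$. The map $y=(x',x_n-\psi(x'))$ preserves volume. Write $y=e^{-s}\sigma$ with $|\sigma|=1$. For a large $s_0$, the part of $\Omega$ near $x_0$ becomes $(s_0,\infty)\times\Sp$, where $\Sp=\{|\sigma|=1,\ \sigma_n>0\}$. Its measure is $e^{-ns}ds\,d\sigma$.

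For a smooth positive function $\gamma$ on the sphere, let $k_X(\gamma)^2$ be the smallest positive eigenvalue of $-\Div_\sigma(\gamma\nabla_\sigma)$ on $\Sp$ with boundary condition $X$. Put $X_j=D$ for odd $j$ and $X_j=N$ for even $j$. We denote by $X'$ the condition other than $X$. By Lemma \ref{ang} below and multiplication by a constant, there are smooth functions $\gamma_j\ge4j^2$ with
\begin{equation}\label{gap}
k_j:=k_{X_j}(\gamma_j)\ge2j,\qquad k_{X_j'}(\gamma_j)\ge j^2k_j.
\end{equation}
Here we used $k_D(1)^2=k_N(1)^2=n-1\ge1$.

Let $L$ be a large constant, fixed below. Given $s_1<s_2<\cdots$, set
\[
B_j=e^{\sqrt{s_j}},\qquad b_j=B_j^{1/L},\qquad d_j=t_jk_jb_j.
\]
We choose $s_j\ge s_{j-1}+20$ inductively, so large that
\begin{equation}\label{sparse}
b_j\ge\max\{4jk_j,\ B_{j-1},\ \|\gamma_j\|_{C^2},\ \|\gamma_{j+1}\|_{C^2}\},
\qquad B_j^{n+1}\le e^{b_j}.
\end{equation}
In particular $b_j\le d_j\le b_j^2/4$. We call $[s_j,s_j+5]$ the $j$-th \emph{block} and $[s_j+2,s_j+3]$ its \emph{well}.

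Fix $\zeta\in C_c^\infty(0,1)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[1/4,3/4]$. Put $\zeta_{j,l}(s)=\zeta(s-s_j-l)$. Outside the blocks, set $\beta=e^{\sqrt s}$ and $p=1$. On the $j$-th block, set
\[
\log\beta=(1-\zeta_{j,2})\sqrt s+\zeta_{j,2}\log b_j,\qquad
\log p=(\zeta_{j,1}+\zeta_{j,3})\log p_j,
\]
where the number $p_j>1$ is determined by
\begin{equation}\label{barrier}
\int_{s_j+1}^{s_j+2}(p-1)\,ds=\int_{s_j+3}^{s_j+4}(p-1)\,ds=d_j.
\end{equation}
Then $p_j\le1+2d_j\le b_j^2$.

Let $\gamma(s,\cdot)=\gamma_1$ for $s\le s_1+5$, and $\gamma(s,\cdot)=\gamma_j$ on $[s_{j-1}+6,s_j+5]$ for $j\ge2$. On $[s_j+5,s_j+6]$, interpolate from $\log\gamma_j$ to $\log\gamma_{j+1}$ with a fixed smooth monotone step. There is $C_0\ge1$, depending only on $\zeta$ and on this step, such that
\begin{equation}\label{var}
|\partial_s\log(p^2\gamma)|\le C_0\sum_j(\log b_j)\,\chi_{[s_j,s_j+6]}.
\end{equation}
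We take $L=400C_0$. With $\varrho=\beta e^{-ns}$, we also have
\begin{equation}\label{beta}
|\varrho'/\varrho|\le C\sqrt s,\qquad
\max\{1,ce^{\sqrt s/L}\}\le\beta\le e^{\sqrt s}.
\end{equation}

In the variables $y$, define
\[
\widetilde A=|y|^2\beta(s)\big[\sigma\otimes\sigma+p(s)^2\gamma(s,\sigma)(I-\sigma\otimes\sigma)\big],
\qquad \widetilde A(0)=0.
\]
Let $A=(Dy)^{-1}\widetilde A(Dy)^{-\top}$ for $s\ge s_0$, and join it to $I$ by a smooth convex combination on $s_0-1<s<s_0$. The contribution of $\{s>s_0\}$ to $q(u)$ is
\begin{equation}\label{form}
\int_{s_0}^\infty\!\!\int_{\Sp}\varrho\,\big(|\partial_su|^2+p^2\gamma|\nabla_\sigma u|^2\big)\,d\sigma\,ds.
\end{equation}
By \eqref{sparse}, $|\partial_y^\alpha\widetilde A|\le C|y|^{2-|\alpha|}e^{C\sqrt s}$ for $|\alpha|\le2$. Hence $A\in W^{2,r}_{\rm loc}$ for every $r<\infty$, and (i) and (ii) hold.

\begin{proposition}\label{formula}
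For this matrix and every nonempty open $\omega\subset\Omega$ with $x_0\notin\overline\omega$,
\[
T_D(\omega)=\limsup_{j\ \rm odd}t_j,\qquad T_N(\omega)=\limsup_{j\ \rm even}t_j.
\]
\end{proposition}

\noindent{\bf Example 1.} Take $t_j=j$ for odd $j$ and $t_j=1/j$ for even $j$. From every such $\omega$, the Neumann problem is null controllable in any time and the Dirichlet problem in no time.

\smallskip
\noindent{\bf Example 2.} Take $t_j=1/j$ for odd $j$ and $t_j=1$ for even $j$. The Dirichlet problem is null controllable in any time. The Neumann problem has minimal time $1$, even if the control acts everywhere outside an arbitrarily small ball about $x_0$.

\section{Auxiliary results}

\begin{lemma}\label{ang}
For $n\ge2$, $K>0$ and $X\in\{D,N\}$, there is a smooth $\gamma\ge1$ on the sphere with $k_{X'}(\gamma)\ge Kk_X(\gamma)$.
\end{lemma}

\begin{proof}
Put $\xi=\sigma_n$ if $X=D$ and $\xi=\sigma_1$ if $X=N$. Let $\gamma=1+\xi^2/\delta^2$ with $\delta$ small. The function $\arctan(\xi/\delta)$ vanishes on $\partial\Sp$ in the first case and has mean zero in the second. Its norm is bounded below, and its energy is at most $\int_{\Sp}(\delta^2+\xi^2)^{-1}\le C/\delta$. Thus $k_X(\gamma)^2\le C/\delta$.

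Hardy's inequality $\int_0^af^2\,d\vartheta\le4\int_0^a\vartheta^2f'^2\,d\vartheta$ holds whenever $f(a)=0$. Applying it with a cutoff along the meridians $\xi=\pm\sin\vartheta$ gives
\[
\int_{\Sp}u^2\le C\int_{\Sp}\xi^2|\nabla u|^2+C\int_{\Sp\cap\{|\xi|>1/4\}}u^2.
\]
If $X=D$, the last region is connected, so Poincar\'e's inequality applies there after subtracting a constant from $u$. If $X=N$, both of its components reach $\partial\Sp$, so Poincar\'e's inequality applies to $u\in H_0^1(\Sp)$. In either case $k_{X'}(\gamma)^2\ge c/\delta^2$. It remains to take $\delta$ small.
\end{proof}

We next give a criterion that identifies a minimal time. Let $P=P_X$. Let $(f_m)$ be an orthonormal sequence in its form domain, with $f_m=0$ on $\omega$. Suppose that $1\le\mu_m\to\infty$, $0<w_m\le1$, $\sum\epsilon_m^2<\infty$, and
\begin{equation}\label{quasi}
|q(f_m,u)-\mu_m(f_m,u)|\le\epsilon_mw_m\mu_m^{-1/2}q(u)^{1/2}
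\end{equation}
for all $u$ in the form domain. For $u\in L^2(\Omega)$, write
\begin{equation}\label{star}
u=v+\sum_mc_mf_m,\qquad c_m=(u,f_m),\qquad
|u|_*^2=\|v\|^2+\sum_mw_m^2c_m^2.
\end{equation}
Then $\|u\|_\omega\le|u|_*\le\|u\|$. We also allow the empty family, for which $|u|_*=\|u\|$. For a function $F$ on $[0,\infty)$, put $[F]=\sup|F|+\operatorname{Lip}F$.

\begin{lemma}\label{calc}
If $[F]<\infty$, then
\begin{gather}
\|F(P)f_m-F(\mu_m)f_m\|\le4[F]\epsilon_mw_m,\label{c1}\\
\Big\|F(P)u-\sum_mF(\mu_m)c_mf_m\Big\|+|F(P)u|_*\le C[F]\,|u|_*.\label{c2}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{quasi}, $\|(P-\mu_m)(1+P)^{-1/2}f_m\|\le\epsilon_mw_m\mu_m^{-1/2}$. Moreover,
\[
|F(\mu)-F(\mu_m)|\le4[F]\mu_m^{1/2}(1+\mu)^{-1/2}|\mu-\mu_m|.
\]
Indeed, if $1+\mu\le4\mu_m$ this follows from the Lipschitz bound. Otherwise $\mu-\mu_m\ge(1+\mu)/2$, and it follows from the uniform bound. The spectral theorem gives \eqref{c1}. Multiplying by $|c_m|$, summing, and using the Cauchy--Schwarz inequality bounds the first term of \eqref{c2}. The bound on the second follows because $|\cdot|_*\le\|\cdot\|$.
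\end{proof}

Let $E_\lambda$ be the spectral subspace of $P$ for $[0,\lambda]$. Let $\Theta_\lambda$ equal $1$ on $[0,\lambda/2]$, equal $0$ on $[\lambda,\infty)$, and be affine in between. In the next result, the lower bound is the usual quasimode obstruction (see \cite{DM,AK2}). The upper bound adapts the iteration of \cite{LR,Mil}.

\begin{proposition}\label{abstract}
Assume in addition that, for all large $\lambda$,
\begin{equation}\label{spec}
|u|_*\le e^{\lambda^{0.9}}\|u\|_\omega,\qquad u\in E_\lambda.
\end{equation}
Then $T_X(\omega)=T^*:=\limsup_m\mu_m^{-1}\log(1/w_m)$, where $T^*=0$ for the empty family.
\end{proposition}

\begin{proof}
If $T<T^*$, then $w_m\le e^{-T\mu_m}$ along a subsequence. There \eqref{c1} gives
\[
\sup_{0\le t\le T}\|e^{-tP}f_m-e^{-t\mu_m}f_m\|=o(e^{-T\mu_m}).
\]
Since $f_m=0$ on $\omega$, inequality \eqref{obs} fails.

Conversely, let $u(t)=e^{-tP}u_0$, $0<\delta\le1$, and $\mathcal O=\|u\|_{L^2(\omega\times(0,\delta))}$. For $t\in[\delta/2,\delta]$ and large $\lambda$, \eqref{c2} gives
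\[
|u(\delta)|_*\le C|u(t)|_*,\qquad
|(1-\Theta_\lambda(P))u(t)|_*\le Ce^{-\lambda\delta/4}|u_0|_*.
\]
Apply \eqref{spec} to $\Theta_\lambda(P)u(t)$ and average in $t$. With $C$ independent of $\delta$ and $\lambda$, we get
\[
|u(\delta)|_*\le Ce^{\lambda^{0.9}}\big(\delta^{-1/2}\mathcal O+e^{-\lambda\delta/4}|u_0|_*\big).
\]
Use this estimate on $[\delta_{i+1},\delta_i]$, with $\delta_i=2^{-i}\delta$ and $\lambda_i=2^{10i}\lambda_0$. Since $\lambda_i\delta_{i+1}=\lambda_0^{0.1}\delta_1\lambda_i^{0.9}$, a sufficiently large $\lambda_0$ gives
\[
|u(\delta_i)|_*\le e^{2\lambda_i^{0.9}}\mathcal O+e^{-3\lambda_{i+1}^{0.9}}|u(\delta_{i+1})|_*,\qquad i\ge0.
\]
The numbers $a_i=e^{-3\lambda_i^{0.9}}|u(\delta_i)|_*$ tend to zero and satisfy $a_i\le e^{-\lambda_i^{0.9}}\mathcal O+a_{i+1}$. Summing yields $|u(\delta)|_*\le C_\delta\mathcal O$.

Finally, if $t>T^*$, then $\sup_me^{-t\mu_m}/w_m<\infty$. By \eqref{c2}, $\|u(t+\delta)\|\le C_t|u(\delta)|_*$. This proves \eqref{obs} at time $t+\delta$.
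\end{proof}

To each $u\in E_\lambda$ we associate the $\ell^2$-valued function
\begin{equation}\label{vector}
\bu=\big((2\lambda)^{-i}P^iu\big)_{i\ge0},\qquad\text{which satisfies}\qquad
|P\bu|\le2\lambda|\bu|\quad\text{pointwise}.
\end{equation}

We shall use the following standard interpolation inequality. Let $\omega\subset G_1\subset G_2\subset\Omega$ be nonempty and open, with $G_2$ connected and $\operatorname{dist}(G_1,\Omega\setminus G_2)>0$. Assume that $A$ is $C^2$ and positive definite near $\overline{G_2}$, and smooth near $\overline{G_2}\cap\partial\Omega$. Let $U$ solve $\partial_r^2U+\Div(A\nabla U)=0$ in $\Omega\times(0,3)$, with $U|_{r=0}=0$ and condition $X$ on $\partial\Omega$. Then, with $\varepsilon=\|\partial_rU(0)\|_\omega$,
\begin{equation}\label{interp}
\|U\|_{G_1\times(1,2)}\le C\varepsilon^\theta\big(\varepsilon+\|U\|_{G_2\times(0,3)}\big)^{1-\theta},
\end{equation}
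where $C$ and $\theta\in(0,1)$ do not depend on $U$. This local form of the inequality of \cite{LR} follows from stability for the Cauchy problem and a finite chain of three-sphere inequalities \cite[Theorems 1.7 and 1.10]{ARRV}. At $\partial\Omega$ one uses odd or even reflection in normal coordinates, which leaves the coefficients Lipschitz \cite[Section 3]{BM}.

\begin{lemma}\label{bulk}
In this setting, let $u\in E_\lambda$ satisfy $\|u\|_\omega\le e^{-\lambda^{0.9}}$ and $\|P^iu\|_{G_2}\le C(1+i)\lambda^i$ for all $i\ge0$. If $\lambda$ is large, then $\|\bu\|_{G_1}\le e^{-\lambda^{0.85}}$.
\end{lemma}

\begin{proof}
The entire function $U(r)=\sum_ir^{2i+1}P^iu/(2i+1)!$ satisfies $\|U(r)\|_{G_2}\le e^{C\sqrt\lambda}$ for complex $|r|\le4$. By \eqref{interp} and Cauchy's bound for $U'$, we have $\|U(r)\|_{G_1}\le e^{-c\lambda^{0.9}}$ on $[1,2]$. The two-constants theorem extends this to $|r|\le1$, with a smaller $c$. Cauchy's formula gives $\|P^iu\|_{G_1}\le(2i+1)!\,e^{-c\lambda^{0.9}}$. Use this bound for $i\le\lambda^{0.87}$. For larger $i$, the $i$-th component of $\bu$ has norm at most $C(1+i)2^{-i}$. Summing proves the lemma.
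\end{proof}

\begin{proof}[Proof of Theorem \ref{oneD}]
Write $A=a$. We first show that both times vanish if $1/a\in L^1(0,1)$; compare \cite{MRR}. Fix an open interval $I\Subset\omega$. Suppose that $u\in E_\lambda$, $\|u\|=1$ and $\|u\|_I\le e^{-\lambda^{0.9}}$, with $\lambda$ large. By Lemma \ref{bulk} and Caccioppoli's inequality, the function $H=2\lambda|\bu|^2+|a\bu'|^2$ is at most $e^{-\lambda^{0.8}}$ somewhere in $I$. By \eqref{vector},
\[
|H'|\le\sqrt{2\lambda}\,(1+1/a)H.
\]
Hence $H\le e^{C\sqrt\lambda-\lambda^{0.8}}$ on $(0,1)$, contradicting $\|u\|=1$. Proposition \ref{abstract} therefore applies with the empty family.

Now let $a$ be general, and suppose that problem $X$ is null controllable at time $T$. Let $\chi$ be smooth, equal to $1$ to the left of $I$ and to $0$ to its right. We claim that there is a trajectory $z^-$ from $z_0$ to $0$ in time $T$, controlled in $\omega$, which solves the equation on $\operatorname{supp}\chi$ and satisfies condition $X'$ at $0$.

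If $1/a$ is integrable near $0$, change $a$ to a constant near $1$ and use the first part. Otherwise there are cutoffs rising from $0$ to $1$ on $[\varepsilon,\varepsilon']$ with energy $(\int_\varepsilon^{\varepsilon'}1/a)^{-1}$, which can be made arbitrarily small. Bounded functions are dense in $\mathcal H^1$, so $\chi\mathcal H^1\subset\mathcal H^1_0$. The two conditions then coincide at $0$, and a controlled trajectory of problem $X$ serves as $z^-$.

Construct $z^+$ in the same way at $1$. Then $\chi z^-+(1-\chi)z^+$ is a trajectory of problem $X'$ from $z_0$ to $0$. The additional control terms belong to $L^2(I\times(0,T))$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{C11}]
Since $A\ge0$ and $A(x_0)=0$, we have $\nabla A(x_0)=0$, and so $|A(x)|\le C|x-x_0|^2$. Rescaled bumps approaching $x_0$ give $u_j\in C_c^\infty(\Omega)$ with $\|u_j\|=1$, $q(u_j)\le C$ and $u_j\rightharpoonup0$. Jensen's inequality gives $\|e^{-TP}u_j\|\ge e^{-CT}$. Ellipticity near $\overline\omega$ and Rellich's theorem give $\|e^{-tP}u_j\|_\omega\to0$ for each $t$. By dominated convergence, \eqref{obs} fails.
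\end{proof}

\section{Carleman estimates}

We return to the matrix of Section \ref{constr}, and fix $X$ and $\omega$. Let $M(s)=-p^2\Div_\sigma(\gamma\nabla_\sigma)$ on $\Sp$, with condition $X$. A prime denotes $\partial_s$. In estimates on the cylinder, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Sp)$, or to $L^2(\Sp;\ell^2)$. By \eqref{form},
\begin{equation}\label{cyl}
u''-Mu=-(\varrho'/\varrho)u'-\beta^{-1}Pu.
\end{equation}
Elements of $E_\lambda$ are smooth on $\overline\Omega\setminus\{x_0\}$ and satisfy the boundary condition classically there. We begin with a Carleman estimate of Agmon--Nirenberg type \cite{AN}. Its constant does not depend on the size of $M$.

\begin{lemma}\label{carl}
Let $\phi(s)$ be smooth, and put $\tau=-\phi'$ and $h=\phi''$. Suppose that, on an interval,
\[
\tau>0,\qquad h>0,\qquad
\tau|\partial_s\log(p^2\gamma)|\le h,\qquad h^2+|h''|\le\tfrac12h\tau^2.
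\]
Then every smooth $u$ satisfying condition $X$, and compactly supported in that interval, obeys
\[
\int he^{2\phi}\big(|u'|^2+\tau^2|u|^2\big)\,ds\le3\int e^{2\phi}|u''-Mu|^2\,ds.
\]
\end{lemma}

\begin{proof}
Set $z=e^\phi u$. Then $e^\phi(u''-Mu)=P_1z+P_2z$, where
\[
P_1z=2\tau z'-hz,\qquad P_2z=z''-Mz+\tau^2z.
\]
Let $m(z)=\langle Mz,z\rangle$ and $\dot m(z)=\int_{\Sp}\partial_s(p^2\gamma)|\nabla_\sigma z|^2$. Integration by parts gives
\begin{align*}
\int\langle P_2z,P_1z\rangle&=\int\Big(2h|z'|^2+2h\tau^2|z|^2-\tfrac12h''|z|^2+\tau\dot m(z)\Big),\\
\int\langle P_2z,hz\rangle&=\int\Big(-h|z'|^2+h\tau^2|z|^2+\tfrac12h''|z|^2-hm(z)\Big).
\end{align*}
Subtract these identities and use $\tau\dot m+hm\ge0$. Since $4\langle a,b\rangle\le|a+b|^2$, we obtain
\[
4\int\big(3h|z'|^2+(h\tau^2-h'')|z|^2\big)
\le2\int|P_1z+P_2z|^2+2\int h^2|z|^2.
\]
Thus $\int h(|z'|^2+\tau^2|z|^2)\le\int|P_1z+P_2z|^2$. The result follows from $e^\phi u'=z'+\tau z$.
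\end{proof}

We now choose the trapped states. Write $\Omega(a)=\Omega\setminus\{s\ge a\}$. Fix $j_0$ so large that $\omega\subset\Omega(s_*)$, where $s_*=s_{j_0}-4$.

For $j\ge j_0$, take an orthonormal eigenbasis of $-\Div_\sigma(\gamma_j\nabla_\sigma)$ with condition $X$. For each member $\varphi$ with eigenvalue $k^2>0$, consider
\[
-(\varrho Y')'+\varrho k^2p^2Y=\mu e^{-ns}Y,\qquad Y(s_j)=Y(s_j+5)=0.
\]
Let $(f_m)$ enumerate, over all $j\ge j_0$, the normalized products $Y\varphi$ with $\mu\le B_j$, extended by zero. Let $\mu_m$ be the corresponding eigenvalue, and set
\[
w_m=B_j^{n+1}e^{-kd_j}.
\]
The $f_m$ are orthonormal and $q$-orthogonal. By \eqref{gap} and \eqref{sparse},
\begin{equation}\label{basic}
k\ge2,\qquad k^2b_j\le\mu_m\le B_j,\qquad w_m\le e^{-b_j}.
\end{equation}
Comparison with the Laplacian on $(0,5)\times\Sp$ shows that block $j$ contributes at most $CB_j^{n/2}$ functions.

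\begin{lemma}\label{modes}
This family satisfies \eqref{quasi}, with $\epsilon_m=CB_j^{-n}$ in block $j$. In particular $\sum\epsilon_m^2<\infty$. Moreover,
\begin{equation}\label{limsup}
\limsup_m\frac{\log(1/w_m)}{\mu_m}=\limsup_{j\to\infty,\ X_j=X}t_j.
\end{equation}
\end{lemma}

\begin{proof}
On $[s_j,s_j+2]$ we have $\beta\ge B_j\ge\mu$, and hence $k^2p^2-\mu/\beta\ge k^2(p-1)^2$. The function $H=\varrho YY'$ vanishes at $s_j$ and satisfies
\[
H'=\varrho\big(Y'^2+(k^2p^2-\mu/\beta)Y^2\big)\ge2k(p-1)|H|.
\]
Also $H(s_j+2)\le q(f_m)=\mu$. By \eqref{barrier},
\[
\int_{s_j}^{s_j+1}\varrho Y'^2\le H(s_j+1)\le\mu e^{-2kd_j}.
\]
On $[s_j,s_j+1]$ the function $|\varrho Y'|$ is nondecreasing, and $\varrho$ varies by a bounded factor. Therefore
\[
|\varrho Y'|(s_j)\le C\varrho(s_j)^{1/2}\mu^{1/2}e^{-kd_j}.
\]
The trace inequality on the same interval and \eqref{form} give $\varrho(s_j)\langle u(s_j),\varphi\rangle^2\le Cq(u)$. The same two bounds hold at $s_j+5$. Thus
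\[
|q(f_m,u)-\mu(f_m,u)|
=\Big|\big[\varrho Y'\langle u,\varphi\rangle\big]_{s_j}^{s_j+5}\Big|
\le C\mu^{1/2}e^{-kd_j}q(u)^{1/2}.
\]
Since $\mu\le B_j$, this is \eqref{quasi}.

By \eqref{basic}, $\mu_m^{-1}\log(1/w_m)=kd_j/\mu_m+o(1)$ and $kd_j/\mu_m\le t_jk_j/k$. By \eqref{gap}, the last quantity is at most $1/j$ if $X_j\ne X$, and at most $t_j$ if $X_j=X$. In the latter case take $k=k_j$ and a test function supported where $\beta=b_j$. The first eigenvalue is then at most $b_j(k_j^2+C)$, which is less than $B_j$ for large $j$. For this state,
\[
kd_j/\mu_m\ge t_j\,k_j^2/(k_j^2+C).
\]
As $k_j\to\infty$, this proves \eqref{limsup}.
\end{proof}

\begin{proposition}\label{specprop}
For this family, \eqref{spec} holds for all large $\lambda$.
\end{proposition}

\begin{proof}
Suppose that $u\in E_\lambda$, $|u|_*=1$ and $\|u\|_\omega\le e^{-\lambda^{0.9}}$. Decompose $u$ as in \eqref{star}. We show that $|u|_*=o(1)$ as $\lambda\to\infty$, uniformly in $u$, which is a contradiction.

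Let $J$ be the first index with $B_J>\lambda^{1.1}$, and put
\[
R_1=(2L\log\lambda)^2,\qquad R=\min\{s_J,R_1\}.
\]
For large $\lambda$ we have $J>j_0$, $s_{J-1}+6<R-4$ and $e^{\sqrt R}\ge\lambda^{1.1}$.

\smallskip
\emph{Step 1. A priori bounds.} Applying \eqref{c2} with $F(\mu)=\min\{\mu/\lambda,1\}^i$ gives
\begin{equation}\label{powers}
|P^iu|_*\le C(1+i)\lambda^i.
\end{equation}
All $f_m$ vanish on $\Omega(s_*+4)$, so Lemma \ref{bulk} applies with that set as $G_2$. In blocks $j<J$, \eqref{basic} gives $\log(1/w_m)\le kd_j\le B_j^{1/2}b_j^2\le\lambda^{0.6}$. Consequently
\begin{equation}\label{apriori}
\|\bu\|_{\Omega(s_*+2)}\le e^{-\lambda^{0.85}},\qquad
\|\bu\|_{\Omega(s_J)}\le Ce^{\lambda^{0.6}}.
\end{equation}

By \eqref{quasi} and Bessel's inequality for $q$, the sum $\sum\mu_mc_m^2$ is finite. Hence $v$ lies in the form domain. Since $v\perp f_m$, \eqref{quasi} and \eqref{powers} give
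\[
q(v)=(Pu,v)-\sum_mc_mq(f_m,v)\le C\lambda+Cq(v)^{1/2}.
\]
Thus
\begin{equation}\label{energy}
q(v)\le C\lambda.
\end{equation}

\smallskip
\emph{Step 2. The region $s<R-3$.} Fix $\eta\in C_c^\infty(-1,7)$ with $0\le\eta\le1$ and $\eta=1$ on $[0,6]$. On $[s_*,R]$, define
\begin{gather*}
\kappa(s)=\frac1R+C_0\sum_{j<J}(\log b_j)\,\eta(s-s_j),\\
\tau(s)=\lambda^{0.7}\exp\int_s^R\kappa,\qquad \phi(s)=\int_s^{R-2}\tau.
\end{gather*}
By \eqref{sparse} and the choice of $L$,
\[
\int_{s_*}^R\kappa\le1+16C_0\log b_{J-1}\le1+0.05\log\lambda.
\]
Hence $\phi\le\lambda^{0.8}$. Moreover $\phi\ge\lambda^{0.7}$ for $s\le R-3$, and $\phi\le0$ for $s\ge R-2$.

We have $h=\kappa\tau$, and $\kappa,\kappa',\kappa''$ are $O(\log\lambda)$. Together with \eqref{var} and $\kappa\ge1/R$, this verifies the assumptions of Lemma \ref{carl}. By \eqref{beta}, \eqref{vector} and \eqref{cyl},
\[
|\bu''-M\bu|\le C(\log\lambda)|\bu'|+2\lambda|\bu|,\qquad s\le R_1.
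\]
Apply the lemma to each component of $\chi\bu$ and sum, where the cutoff $\chi$ rises on $(s_*,s_*+1)$ and falls on $(R-2,R-1)$. The two terms on the right are absorbed, because $h\ge\lambda^{0.7}/R$ and $h\tau^2\ge\lambda^{2.1}/R$. Caccioppoli's inequality and \eqref{apriori} bound the cutoff terms. Removing the weights $\varrho$ and $e^{-ns}$ costs at most $e^{C\log^2\lambda}$. We obtain
\begin{equation}\label{small}
\begin{split}
\Big(\int_{s_*+1}^{R-3}(|\bu|^2+|\bu'|^2)\,ds\Big)^{1/2}
&\le e^{C\log^2\lambda-\lambda^{0.7}}
\big(e^{\lambda^{0.8}-\lambda^{0.85}}+e^{\lambda^{0.6}}\big)\\
&\le e^{-\lambda^{0.7}/2}.
\end{split}
\end{equation}
Each block lies entirely on one side of $s=R-3$. Orthogonality therefore gives
\begin{equation}\label{part1}
\|v\|^2_{\Omega(R-3)}+\sum_{\text{blocks }j<J}c_m^2=\|u\|^2_{\Omega(R-3)}=o(1).
\end{equation}

\smallskip
\emph{Step 3. The remaining coefficients.} Applying \eqref{c2} with $F=\Theta_{2\lambda}$ gives $\sum_{\mu_m\ge2\lambda}c_m^2\le C$. In blocks $j\ge J$ we have $w_m\le e^{-b_J}$. So the states of these blocks with $\mu_m\ge2\lambda$ contribute $o(1)$ to $|u|_*^2$.

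Any other remaining state lies in block $J$, since $b_{J+1}\ge B_J>2\lambda$. If there is one, then $k^2b_J<2\lambda$. Hence $B_J\le(2\lambda)^L$ and $R=s_J$, and at most $C\lambda^n$ angular eigenfunctions $\varphi$ are involved.

Fix such a $\varphi$, and put $\mathbf a=\langle\bu,\varphi\rangle\in\ell^2$ and $\Xi=kp+\sqrt{2\lambda}$. On $[s_J-4,s_J+3]$ we have $\gamma=\gamma_J$, so projecting \eqref{cyl} gives
\[
|\mathbf a''|\le\Xi^2|\mathbf a|+C(\log\lambda)|\mathbf a'|.
\]
Since $|\Xi'/\Xi|\le C\log\lambda$, the energy $H=\Xi^2|\mathbf a|^2+|\mathbf a'|^2$ satisfies
\begin{equation}\label{gron}
H'\le2(\Xi+C\log\lambda)H.
\end{equation}
Start from a point of $(s_J-4,s_J-3)$ supplied by \eqref{small}. By \eqref{barrier}, throughout the well,
\[
|\langle u(s),\varphi\rangle|\le\exp\big(kd_J+C\sqrt\lambda-\lambda^{0.7}/2\big).
\]

Let $f$ be the sum of all terms $c_mf_m$ of block $J$ with angular factor $\varphi$. Then $q(f)\le B_J\|f\|^2$, whereas $\beta k^2\ge4B_J$ on the block outside its well. Thus $\|f\|\le2\|f\|_{\rm well}$. Using $\|v\|\le1$ and $kd_J\ge b_J\ge\lambda^{1/L}$, we find
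\[
B_J^{n+1}e^{-kd_J}\|f\|\le\lambda^C\big(e^{-\lambda^{0.7}/4}+e^{-\lambda^{1/L}}\big).
\]
Summing over $\varphi$ and adding the states with $\mu_m\ge2\lambda$ proves
\begin{equation}\label{part2}
\sum_{\text{blocks }j\ge J}w_m^2c_m^2=o(1).
\end{equation}

\smallskip
\emph{Step 4. The function $v$ on $s>R-3$.} Write $v=\bar v+v^\circ$, where $\bar v(s)$ is the mean over $\Sp$ if $X=N$, and $\bar v=0$ if $X=D$. The angular term of \eqref{form} controls $\beta|v^\circ|^2$. Outside the wells, $\beta\ge c\lambda^{1.1}$ for $s>R-3$. The squared norm of $v^\circ$ on that set is therefore at most $C\lambda^{-1.1}q(v)$.

Consider a block $j\ge J$, and let $q_j$ be its contribution to $q$. Take a cutoff $\chi(s)$ with bounded derivative, equal to $1$ on the well and vanishing at the ends of the block. With norms taken over the block, the same angular bound gives
\[
\|(1-\chi)v^\circ\|^2\le CB_j^{-1}q_j(v),\qquad q_j(\chi v^\circ)\le Cq_j(v).
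\]
Expand $\chi v^\circ$ in the separated eigenfunctions of the block. The part with $\mu>B_j$ has squared norm at most $B_j^{-1}q_j(\chi v^\circ)$. The part with $\mu\le B_j$ is the negative of the corresponding part of $(1-\chi)v^\circ$, because $v^\circ\perp f_m$. Hence $\|v^\circ\|^2\le CB_j^{-1}q_j(v)$ on the block. Summing and using \eqref{energy}, we get
\begin{equation}\label{part3}
\|v^\circ\|^2_{\{s>R-3\}}\le C\lambda^{-0.1}.
\end{equation}

It remains to treat $\bar v$ when $X=N$. Each $f_m$ has angular mean zero, so $\bar v=\bar u$. The mean of $Mu$ vanishes for every $s$. Thus \eqref{gron} holds for the mean of $\bu$, with $k=0$, on all of $[R-4,R_1]$. By \eqref{small},
\[
|\bar v(s)|\le\exp\big(C\sqrt\lambda\log^2\lambda-\lambda^{0.7}/2\big),\qquad R-3\le s\le R_1.
\]
For $s\ge R_1-1$, \eqref{beta} gives $\beta\ge c\lambda^2$. Apply Hardy's inequality
\[
\int_a^\infty Y^2e^{-ns}ds\le\frac4{n^2}\int_a^\infty Y'^2e^{-ns}ds,\qquad Y(a)=0,
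\]
to $\bar v$, cut off on $(R_1-1,R_1)$. This yields
\begin{equation}\label{part4}
\|\bar v\|^2_{\{s>R-3\}}\le o(1)+C\lambda^{-2}q(v)=o(1).
\end{equation}
Together, \eqref{part1}, \eqref{part2}, \eqref{part3} and \eqref{part4} give $|u|_*=o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{formula} and Theorem \ref{main}]
Lemma \ref{modes} and Proposition \ref{specprop} verify the assumptions of Proposition \ref{abstract} for both boundary conditions. Formula \eqref{limsup} then proves Proposition \ref{formula}. For Theorem \ref{main}, choose
\[
t_j=\min\big\{j,\max\{1/j,t_{X_j}\}\big\}.
\]
The odd terms tend to $t_D$ and the even terms tend to $t_N$, which gives (iii). Properties (i) and (ii) were checked in Section \ref{constr}.
\end{proof}

\end{document}
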